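\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\var}{Var}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\sig}{{\sigma}}

\begin{document}
\title[Functional CLT]{A short proof of the functional CLT for slowly $\rho$-mixing triangular arrays under a maximal Lindeberg condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \cite{Haf} Hafouta considered centered, $L^2$-bounded triangular arrays whose sums have diverging variance and for which $\sum_j\rho(a_j)<\infty$ along a suitable sub-exponential sequence $(a_j)$. He showed that their rows split into regular blocks, and that a maximal Lindeberg condition along the blocks implies the functional CLT. His proof rests on the functional CLT of Merlev\`ede, Peligrad and Utev. We give a short proof which uses only Doob's inequality and the martingale functional CLT, and which needs only $\sum_j\rho(a_j)^2<\infty$. We also show that the maximal moment criterion derived from this theorem in \cite{Haf} is false as stated, and we prove a corrected version.
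\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Consider a triangular array $\{\xi_{j,n}:1\le j\le n\}$ of centered, square integrable real random variables. Write $S_{k,n}=\xi_{1,n}+\dots+\xi_{k,n}$ and $\sig_n^2=\var(S_{n,n})$. Without stationarity, time has to be measured by the variance, and so one sets
$$
v_n(t)=\min\{1\le k\le n:\var(S_{k,n})\ge t\sig_n^2\},\qquad W_n(t)=\sig_n^{-1}S_{v_n(t),n},\qquad t\in[0,1].
$$
The \emph{functional central limit theorem} (CLT) is said to hold if $W_n$ converges in distribution in the Skorokhod space $D[0,1]$ to a standard Brownian motion.

For $\rho$-mixing arrays the basic result is due to Merlev\`ede, Peligrad and Utev \cite[Theorem 4.1]{MPU}, who answered a question of Ibragimov. They proved the functional CLT under the Lindeberg condition together with
\begin{equation}\label{MPUcond}
\sum_{j=1}^n\var(\xi_{j,n})=O(\sig_n^2)\qquad\text{and}\qquad\sum_j\rho(2^j)<\infty .
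\end{equation}
Their proof combines an averaged martingale approximation, a maximal inequality which runs over all dyadic scales, and a diagonal argument.

Hafouta \cite{Haf} found a way around the first condition in \eqref{MPUcond}. His main result \cite[Theorem 2.6]{Haf} concerns $L^2$-bounded arrays with $\sig_n\to\infty$ and $\sum_j\rho(a_j)<\infty$, for a suitable sub-exponential sequence $(a_j)$. It states that the rows can be cut into ``regular'' blocks, the $j$-th of which has $L^2$-norm of order $a_j$, and that the functional CLT holds if the maxima of the partial sums inside the blocks satisfy the Lindeberg condition. The proof, which is the only one known to us, alternates big and small blocks, compares the variances of the big, the small and the combined blocks, and then applies \cite[Theorem 4.1]{MPU} to the block sums.

The first purpose of this paper is to prove this theorem directly, with no small blocks and no appeal to a limit theorem for mixing variables. We obtain both of its assertions under the weaker assumption $\sum_j\rho(a_j)^2<\infty$; see Theorem \ref{Main}.

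The second purpose is to correct the criterion in terms of maximal moments which is derived from it in \cite{Haf}. Here is a special case of what we prove.

\begin{theorem}\label{IntroThm}
Let the array be centered and bounded in $L^2$, with $\sig_n\to\infty$ and $\rho(k)=O(1/\ln k)$. Let $p>2$, $w_n\ge0$ and $b_n\ge1$ be such that, whenever $1\le k<\ell\le n$,
\begin{equation}\label{MaxMom}
\Big\|\max_{k\le j\le\ell}|S_{j,n}-S_{k,n}|\Big\|_{L^p}\le w_n+b_n\max_{k\le j\le\ell}\|S_{j,n}-S_{k,n}\|_{L^2}.
\end{equation}
If $b_n=o\big((\ln\sig_n)^{1-2/p}\big)$ and $b_n^{2/(p-2)}w_n=o(\sig_n)$, then the functional CLT holds.
\end{theorem}

In \cite[Theorem 1.1]{Haf} the conditions on $\rho$ and $b_n$ are more restrictive, namely $\sum_j\rho([e^{j/\ln j}])<\infty$ and $b_n=o((\ln\ln\sig_n)^{1/2-\delta})$, but only $w_n=o(\sig_n)$ is required. Our condition on $w_n$ is stronger when $b_n$ is unbounded, and it has to be. The statement in \cite{Haf} fails for an array with independent entries, and even $b_n^{2/(p-2)}w_n=O(\sig_n)$ is not sufficient (Proposition \ref{Sharp}). This does not affect \cite[Theorem 2.6]{Haf}. The separate results of \cite{Haf} on $\alpha$-mixing arrays are not considered here.

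\subsection{Outline of the proof: the blocks serve as gaps}
Normalize the summands to have $L^2$-norm at most $1$. Then a block whose sum $X_j$ has norm at least $a_j$ contains at least $a_j$ terms, so it already separates its two neighbors. Let $\bbE_j$ denote conditioning on the variables in the first $j$ blocks, and write
$$
X_j=(X_j-\bbE_{j-1}X_j)+(\bbE_{j-1}X_j-\bbE_{j-2}X_j)+\bbE_{j-2}X_j .
$$
The first terms are the increments of the approximating martingale. The second terms are also martingale differences, and their norms are $o(\|X_j\|_{L^2})$, so Doob's inequality disposes of them. The third terms are conditioned across a whole block. Their norms are at most $\rho(a_{j-1})\|X_j\|_{L^2}$, and these can simply be added up.

The resulting inequality, Lemma \ref{Key}, is used three times. It gives the regularity of the blocks, the martingale approximation and, when applied to the truncated squares of the $X_j$, the convergence of the quadratic variation.

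The individual tools are known. Regular blocks, the maximal Lindeberg condition and the rule of ending a block when its variance reaches a given level come from \cite{Haf}; see also \cite{HafASIP}. Centering block sums by their conditional means is a classical companion of Bernstein's method (see the survey \cite{Survey}). Telescoping into martingale differences goes back to Gordin \cite{Gordin}, and McLeish \cite{McL75} combined it with Doob's inequality. Splitting off a few terms to create a gap, as in \eqref{Near} below, is standard for $\rho$-mixing sequences (see \cite{Ibr}). Our observation is that for regular blocks the telescoping can be stopped after a fixed number of steps, and that this suffices for the whole theorem.

\section{Preliminaries and main results}
From now on $\|\cdot\|$ is the $L^2$-norm. We usually drop the row index and write $\xi_j$ and $S_k$, with $S_0=0$. As in \cite{Haf}, the standing assumptions are
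\begin{equation}\label{Standing}
\bbE[\xi_{j,n}]=0,\qquad\|\xi_{j,n}\|\le1,\qquad\sig_n\to\infty.
\end{equation}
Any centered array with $\max_j\|\xi_{j,n}\|=o(\sig_n)$ can be brought to this form by rescaling its rows, which does not change $W_n$. By the minimality of $v_n(t)$,
\begin{equation}\label{Clock}
\sqrt t\,\sig_n\le\|S_{v_n(t)}\|\le\sqrt t\,\sig_n+1.
\end{equation}
To regard $W_n$ as an element of $D[0,1]$ we replace $v_n(t)$ by $v_n(t+)$ for $t<1$. This preserves \eqref{Clock}.

\subsection{$\rho$-mixing arrays}
For $k\ge1$, let $\rho(k)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over all $n$, all $s\le n-k$, and all square integrable $f=f(\xi_{1,n},\dots,\xi_{s,n})$ and $g=g(\xi_{s+k,n},\dots,\xi_{n,n})$. Put $\rho(0)=1$, and for real $x>0$ set
$$
\rho(x)=\rho([x]),\qquad\eta(x)=\min_{r=1,2,\dots}\Big(\frac{2r}{x}+\rho(r)\Big).
$$
Both functions are non-increasing, and $\eta$ tends to $0$ at infinity if and only if $\rho$ does.

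\subsection{Admissible sequences and regular blocks: the general result}

\begin{definition}
A sequence $(a_j)$ of positive numbers is \emph{admissible} if $a_j\to\infty$ and there is $L\ge1$ such that $a_i\le La_j$ whenever $i\le j+1$.
\end{definition}

The sequences of \cite[Definition 2.1]{Haf} satisfy $a_j\asymp e^{G(j)}$, where $G\to\infty$ and $G'$ is eventually positive and tends to $0$. All of them are therefore admissible.

Integers $0=y_0<y_1<\dots<y_u=n$, where $u=u_n$, cut the $n$-th row into \emph{blocks} $I_j=(y_{j-1},y_j]\cap\bbN$. We write
$$
X_j=S_{y_j}-S_{y_{j-1}},\qquad\cX_j=\max_{k\in I_j}|S_k-S_{y_{j-1}}|.
$$

\begin{definition}[{\cite[Definition 2.4]{Haf}}]
The blocks are \emph{regular} with respect to $(a_j)$ and constants $C_1,C_2>0$, independent of $n$, if for all $j\le u$ and all $1\le s_1\le s_2\le u$,
\begin{gather}
C_1a_j\le\|X_j\|\le\max_{k\in I_j}\|S_k-S_{y_{j-1}}\|\le C_2a_j,\label{Reg1}\\
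C_1\sum_{j=s_1}^{s_2}\|X_j\|^2\le\Big\|\sum_{j=s_1}^{s_2}X_j\Big\|^2\le C_2\sum_{j=s_1}^{s_2}\|X_j\|^2.\label{Reg2}
\end{gather}
Blocks, regular or not, satisfy the \emph{maximal Lindeberg condition} if
\begin{equation}\label{ML}
\sum_{j=1}^{u_n}\bbE\big[\cX_j^2\,\bbI(\cX_j\ge\ve\sig_n)\big]=o(\sig_n^2)\qquad\text{for every }\ve>0.
\end{equation}
\end{definition}

The following theorem contains \cite[Theorem 2.6]{Haf}.

\begin{theorem}\label{Main}
Assume \eqref{Standing}, and let $(a_j)$ be an admissible sequence with $\sum_j\rho(a_j)^2<\infty$.
\begin{enumerate}
\item[(i)] Regular blocks exist for all large $n$, with constants which depend only on $(a_j)$ and $\rho(\cdot)$.
\item[(ii)] If the maximal Lindeberg condition holds along some family of regular blocks, with any constants $C_1,C_2$, then the functional CLT holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants are called absolute in \cite{Haf}. This has to mean independent of $n$, since they cannot be independent of $\rho(\cdot)$. Indeed, take $a_j=j$ and rows which begin with $M$ copies of one random sign and continue with independent signs. The first blocks are then perfectly correlated, and no pair $C_1,C_2$ serves for all $M$.
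\end{remark}

\subsection{Application: maximal moment assumptions}

\begin{theorem}\label{Moments}
Assume \eqref{Standing}, and let \eqref{MaxMom} hold with $p>2$, $w_n\ge0$ and $b_n\ge1$. If
\begin{equation}\label{Rates}
b_n^{p/(p-2)}\eta(\sig_n)\to0\qquad\text{and}\qquad b_n^{2/(p-2)}w_n=o(\sig_n),
\end{equation}
then the functional CLT holds.
\end{theorem}

Theorem \ref{IntroThm} follows, since under its assumptions the choice $r=[\sqrt{\sig_n}]$ gives $\eta(\sig_n)=O(1/\ln\sig_n)$.

For bounded $b_n$, condition \eqref{Rates} says only that $\rho(k)\to0$ and $w_n=o(\sig_n)$. This is the case used for $\phi$-mixing arrays in \cite[Section 4.3]{Haf}. It also covers the functional CLT in \cite[Theorem 2.7]{Haf}, whose hypothesis, as printed, forces $b_n\to0$. When $b_n\to\infty$, the second condition in \eqref{Rates} is sharp.

\begin{proposition}\label{Sharp}
Let $p>2$ and $1\le b_n\to\infty$. There is an array with independent entries and $\sig_n=\sqrt n$ which satisfies \eqref{Standing}, and \eqref{MaxMom} with $w_n=O\big(\sig_nb_n^{-2/(p-2)}\big)$, but for which $W_n(1)$ is not asymptotically normal.
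\end{proposition}

With $b_n=\ln\ln\ln n$ for large $n$, this array meets all the hypotheses of \cite[Theorem 1.1]{Haf}.

\section{Regular blocks}

\subsection{The basic inequality}
Fix $n$ and let $\cF_k=\sig(\xi_1,\dots,\xi_k)$. If $U\in L^2$ is a centered function of $\xi_{k+r},\dots,\xi_n$, then the identity $\|\bbE[U|\cF_k]\|^2=\bbE\big[U\,\bbE[U|\cF_k]\big]$ gives
\begin{equation}\label{Far}
\|\bbE[U|\cF_k]\|\le\rho(r)\|U\|.
\end{equation}
Now let $T=S_\ell-S_k$ with $\ell\ge k$. Split off the first $r$ terms of $T$ (all of them, if there are fewer) and apply \eqref{Far} to the rest. This gives $\|\bbE[T|\cF_k]\|\le r+\rho(r)(\|T\|+r)\le2r+\rho(r)\|T\|$. Hence
\begin{equation}\label{Near}
\|\bbE[T|\cF_k]\|\le\eta(x)\max(x,\|T\|)\qquad\text{for every }x>0.
\end{equation}

Consider arbitrary blocks $I_1,\dots,I_u$ and an integer $m\ge2$. Write $\bbE_j=\bbE[\,\cdot\,|\cF_{y_j}]$, with $\bbE_j=\bbE$ for $j\le0$, and set
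$$
r_j=\rho(y_{j-1}-y_{j-m})\quad\text{for }j>m,\qquad r_j=0\quad\text{for }j\le m.
$$
Here $y_{j-1}-y_{j-m}$ is the total length of the $m-1$ blocks which precede $I_j$.

\begin{lemma}\label{Key}
For each $j\le u$ let $U_j\in L^2$ be a centered function of $(\xi_i)_{i\in I_j}$. Then
$$
\bigg\|\max_{k\le u}\Big|\sum_{j=1}^k\bbE_{j-1}U_j\Big|\bigg\|\le2(m-1)\Big(\sum_{j=1}^u\|\bbE_{j-1}U_j\|^2\Big)^{1/2}+\sum_{j=1}^ur_j\|U_j\|.
$$
\end{lemma}

\begin{proof}
We have
$$
\bbE_{j-1}U_j=\sum_{i=1}^{m-1}(\bbE_{j-i}-\bbE_{j-i-1})U_j+\bbE_{j-m}U_j.
$$
For fixed $i$, the variables $(\bbE_{j-i}-\bbE_{j-i-1})U_j$ are martingale differences in $j$. Each is an orthogonal projection of $\bbE_{j-1}U_j$, so its norm is at most $\|\bbE_{j-1}U_j\|$. Apply Doob's $L^2$ inequality to each of these $m-1$ martingales, and note that $\|\bbE_{j-m}U_j\|\le r_j\|U_j\|$ by \eqref{Far}.
\end{proof}

In particular, blocks with large norms are almost orthogonal.

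\begin{lemma}\label{Orth}
Take $m=2$. Suppose that $\|X_j\|\ge x>0$ for $s_1\le j\le s_2$, and let $Q=\big(\sum_{j=s_1}^{s_2}\|X_j\|^2\big)^{1/2}$. Then
$$
\bigg|\Big\|\sum_{j=s_1}^{s_2}X_j\Big\|-Q\bigg|\le\bigg(3\eta(x)+\Big(\sum_{j=s_1}^{s_2}r_j^2\Big)^{1/2}\bigg)Q.
$$
\end{lemma}

\begin{proof}
For these $j$ we have $\|\bbE_{j-1}X_j\|\le\eta(x)\|X_j\|$ by \eqref{Near}. The variables $X_j-\bbE_{j-1}X_j$ are orthogonal, so the norm of their sum is within $\eta(x)Q$ of $Q$. Apply Lemma \ref{Key} with $U_j=X_j$ for $s_1\le j\le s_2$ and $U_j=0$ otherwise. By the Cauchy--Schwarz inequality, the sum of the $\bbE_{j-1}X_j$ has norm at most $2\eta(x)Q+(\sum_{j=s_1}^{s_2}r_j^2)^{1/2}Q$.
\end{proof}

\subsection{Construction of regular blocks: proof of Theorem \ref{Main}(i)}
Let $a_*=\min_ja_j>0$. The assumptions imply that $\rho(k)\to0$. By dominated convergence we can therefore fix $A\ge\max(1,1/a_*)$ so large that
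\begin{equation}\label{ChoiceA}
3L\,\eta(Aa_*/2)+\Big(\sum_{j\ge1}\rho(Aa_j)^2\Big)^{1/2}\le\frac12 .
\end{equation}
Let $n$ be such that $\sig_n\ge Aa_1$. Starting from $y_0=0$, let $y_j$ be the first $k\in(y_{j-1},n]$ with $\|S_k-S_{y_{j-1}}\|\ge Aa_j$, for as long as there is one. This produces $u\ge1$ indices. Call the last of them $y$, and then reset $y_u=n$, so that the last block absorbs the rest of the row.

Since the procedure stopped, $\|S_k-S_y\|<Aa_{u+1}\le LAa_u$ for $y\le k\le n$. Hence for every $j\le u$ and $k\in I_j$,
$$
\|S_k-S_{y_{j-1}}\|\le Aa_j+1+LAa_j\le(L+2)Aa_j .
$$
For $j<u$ we have $|I_j|\ge\|X_j\|\ge Aa_j$. For the last block, \eqref{Near} and \eqref{ChoiceA} give
$$
\|X_u\|\ge\|\bbE[X_u|\cF_y]\|\ge Aa_u-\|\bbE[S_n-S_y|\cF_y]\|\ge Aa_u-\eta(LAa_u)LAa_u\ge Aa_u/2 .
$$
Thus Lemma \ref{Orth} applies with $x=Aa_*/2$, and $r_j\le\rho(Aa_{j-1})$ for $j>2$. By \eqref{ChoiceA} it yields $Q/2\le\|\sum_{j=s_1}^{s_2}X_j\|\le3Q/2$. So \eqref{Reg1} and \eqref{Reg2} hold with $C_1=1/4$ and $C_2=(L+2)A$. \qed

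\section{Proofs of the functional CLTs}

We use the classical martingale functional CLT in the following form (\cite[Theorem 3.2]{McL74}; it is also recalled in \cite[Theorem 5.1]{MPU}). For each $n$ let $(d_{j,n})_{j\le u_n}$ be martingale differences, and let $k_n:[0,1]\to\{0,\dots,u_n\}$ be non-random, non-decreasing and right-continuous. Suppose that
\begin{equation}\label{MartCLT}
\Big\|\max_j|d_{j,n}|\Big\|\to0\qquad\text{and}\qquad\sum_{j\le k_n(t)}d_{j,n}^2\to t\ \text{ in probability for each }t\in[0,1].
\end{equation}
Then $\sum_{j\le k_n(\cdot)}d_{j,n}$ converges in distribution in $D[0,1]$ to a standard Brownian motion.

\subsection{Proof of Theorem \ref{Main}(ii)}
We isolate the three properties of the blocks that are needed.

\begin{proposition}\label{Prop}
Assume \eqref{Standing} and $\rho(k)\to0$. Suppose that some blocks satisfy \eqref{ML} and that, for a fixed $m\ge2$,
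\begin{equation}\label{Three}
u_n=o(\sig_n^2),\qquad\sum_j\|X_j\|^2=O(\sig_n^2),\qquad\sum_jr_j\|X_j\|=o(\sig_n).
\end{equation}
Then the functional CLT holds.
\end{proposition}

\begin{proof}
Set $R_j=\bbE_{j-1}X_j$ and $D_j=X_j-R_j$, and let $k_n(t)$ be the index of the block which contains $v_n(t)$. We show that $W_n$ is uniformly close to $\sig_n^{-1}\sum_{j\le k_n(\cdot)}D_j$, and that the martingale differences $D_j/\sig_n$ satisfy \eqref{MartCLT}.

\smallskip
\emph{The approximation.} By \eqref{Near}, $\sum_j\|R_j\|^2\le\eta(x)^2\big(u_nx^2+\sum_j\|X_j\|^2\big)$ for every $x>0$. Also, $\bbE[\max_j\cX_j^2]$ is at most $\ve^2\sig_n^2$ plus the sum in \eqref{ML}. Letting $n\to\infty$, and then $x\to\infty$ and $\ve\to0$, we get
\begin{equation}\label{Small}
\sum_j\|R_j\|^2=o(\sig_n^2),\qquad\Big\|\max_j\cX_j\Big\|=o(\sig_n).
\end{equation}
Since $|D_j|\le\cX_j+|R_j|$, this gives the first condition in \eqref{MartCLT}. Moreover, by Lemma \ref{Key} with $U_j=X_j$,
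\begin{equation}\label{Approx}
\bigg\|\sup_t\Big|S_{v_n(t)}-\sum_{j\le k_n(t)}D_j\Big|\bigg\|\le2\Big\|\max_j\cX_j\Big\|+\bigg\|\max_k\Big|\sum_{j\le k}R_j\Big|\bigg\|=o(\sig_n).
\end{equation}

\smallskip
\emph{The quadratic variation.} Fix $t$ and write $k=k_n(t)$. By orthogonality, \eqref{Approx} and \eqref{Clock},
$$
\sum_{j\le k}\bbE[D_j^2]=\Big\|\sum_{j\le k}D_j\Big\|^2=(t+o(1))\sig_n^2 .
$$
It remains to compare $\sum_{j\le k}D_j^2$ with its mean. Fix $\ve>0$, and put $V_j=X_j^2\,\bbI(|X_j|<\ve\sig_n)$ and $U_j=V_j-\bbE[V_j]$. We have $\bbE|X_j^2-D_j^2|\le\|R_j\|\,\|X_j+D_j\|\le2\|R_j\|\,\|X_j\|$. So the Cauchy--Schwarz inequality, \eqref{Small}, \eqref{Three} and \eqref{ML} give
$$
\sum_j\bbE|D_j^2-V_j|=o(\sig_n^2).
$$
Next, $\|U_j\|\le\|V_j\|\le\ve\sig_n\|X_j\|$. The variables $U_j-\bbE_{j-1}U_j$ are orthogonal, so Lemma \ref{Key} and \eqref{Three} give
$$
\Big\|\sum_{j\le k}U_j\Big\|\le(2m-1)\Big(\sum_j\|U_j\|^2\Big)^{1/2}+\sum_jr_j\|U_j\|\le C\ve\sig_n^2
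$$
for large $n$, with $C$ independent of $n$ and $\ve$. Therefore $\bbE\big|\sum_{j\le k}(D_j^2-\bbE[D_j^2])\big|\le(C\ve+o(1))\sig_n^2$. As $\ve$ is arbitrary, the second condition in \eqref{MartCLT} holds. The martingale functional CLT and \eqref{Approx} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(ii)]
We check that regular blocks satisfy \eqref{Three}. First, $\sum_j\|X_j\|^2\le\sig_n^2/C_1$ by \eqref{Reg2}. Fix an integer $m\ge1+L/C_1$. Since $|I_i|\ge\|X_i\|\ge C_1a_i$, for $j>m$ we have
$$
y_{j-1}-y_{j-m}\ge(m-1)C_1a_{j-m}/L\ge a_{j-m},
$$
and so $r_j\le\rho(a_{j-m})$. Consequently, for every fixed $J>m$,
$$
u_n\le J+\frac{\sig_n^2}{C_1^3\inf_{j>J}a_j^2},\qquad
\sum_jr_j\|X_j\|\le C_2\sum_{j\le J}a_j+\frac{\sig_n}{\sqrt{C_1}}\Big(\sum_{j>J}\rho(a_{j-m})^2\Big)^{1/2}.
$$
Letting $n\to\infty$ and then $J\to\infty$ gives the other two conditions in \eqref{Three}.
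\end{proof}

\subsection{Proof of Theorem \ref{Moments}}
We apply Proposition \ref{Prop}, with $m=2$, to blocks of nearly equal norms. Let $\beta_n=b_n^{p/(p-2)}\ge1$. By \eqref{Rates} we have $\rho(k)\to0$, and we can choose $q=q_n$ with $q/\beta_n\to\infty$ so slowly that
$$
q\,\eta(\sig_n)\to0,\qquad q^2(w_n/\sig_n)^p\to0 .
$$
Put $h=\sig_n/q$. For the $r$ which attains the minimum in $\eta(\sig_n)$ we have $q\,\eta(\sig_n)=2r/h+q\rho(r)$. Hence $h\to\infty$, $r\le h$ for large $n$, and $q\rho(h)\to0$.

Since \eqref{MaxMom} does not involve $\xi_1$, take $y_1=1$. Until $n$ is reached, let $y_j$ be the first $k\in(y_{j-1},n]$ with $\|S_k-S_{y_{j-1}}\|\ge h$, or $y_j=n$ if there is none. Then $\|S_k-S_{y_{j-1}}\|\le h+1$ for $k\in I_j$, and $|I_j|\ge\|X_j\|\ge h$ for $1<j<u$. In particular $r_j\le\rho(h)$ for all $j$.

To count the blocks, write $S_k=\bbE[S_n|\cF_k]-\bbE[S_n-S_k|\cF_k]$. By \eqref{Near}, $\|S_k\|\le\sig_n+\eta(\sig_n)(\sig_n+\|S_k\|)$, and so $\max_k\|S_k\|\le(1+o(1))\sig_n$. Let $N=\lceil4q^2\rceil$. If $u\ge N+2$, then Lemma \ref{Orth} gives
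$$
\|S_{y_{N+1}}-S_1\|\ge\big(1-3\eta(h)-\sqrt N\rho(h)\big)\sqrt N\,h\ge(2-o(1))\sig_n,
$$
which is impossible for large $n$. Thus $u_n=O(q^2)=o(\sig_n^2)$. The two sums in \eqref{Three} are $O(q^2h^2)=O(\sig_n^2)$ and $O(q^2\rho(h)h)=o(\sig_n)$, as required.

Finally, the first block contributes at most $1$ to the sum in \eqref{ML}. The others contribute at most $(\ve\sig_n)^{2-p}\sum_{j\ge2}\bbE[\cX_j^p]$, and by \eqref{MaxMom},
$$
\sig_n^{-p}\sum_{j\ge2}\bbE[\cX_j^p]\le u_n\Big(\frac{w_n+b_n(h+1)}{\sig_n}\Big)^p=O\big(q^2(w_n/\sig_n)^p+(\beta_n/q)^{p-2}\big)\to0 .
$$
So \eqref{ML} holds, and Proposition \ref{Prop} applies. \qed

\subsection{Proof of Proposition \ref{Sharp}}
Let the $\xi_{j,n}$ be independent, taking each of the values $\pm\sqrt n$ with probability $1/(2n)$ and the value $0$ otherwise. Then $\|\xi_{j,n}\|=1$ and $\sig_n=\sqrt n$. The variable $W_n(1)=S_n/\sqrt n$ is integer valued, so it is not asymptotically normal.

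To check \eqref{MaxMom}, let $\tau=(\ell-k)/n\le1$, and let $Z$ be the number of $j\in(k,\ell]$ with $\xi_j\ne0$. For $i\ge1$ we have $\bbP(Z=i)\le\tau^i/i!\le\tau/i!$. Hence $\|Z\|_{L^p}\le c\tau^{1/p}$, where $c^p=\sum_{i\ge1}i^p/i!$. The left side of \eqref{MaxMom} is therefore at most $c\tau^{1/p}\sqrt n$, while the right side equals $w_n+b_n\tau^{1/2}\sqrt n$. If $c\tau^{1/p}\le b_n\tau^{1/2}$, there is nothing to prove. Otherwise $\tau^{1/p}<(c/b_n)^{2/(p-2)}$. In both cases \eqref{MaxMom} holds with $w_n=c\,(c/b_n)^{2/(p-2)}\sqrt n$. \qed

\end{document}
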